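# Convex relaxations of the Optimal Power Flow problem with relative error on networks of small electrical width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal power flow (OPF) problem in polar form. The known relaxations with guaranteed accuracy on every instance have size exponential in the treewidth of the network. We use a spectral parameter instead, the *electrical width* $K$. For bounded degrees, $K$ is at most a constant times the treewidth, and it is bounded on all planar networks and on all networks that exclude a fixed minor. For every feasible instance with $n$ buses and bounded degrees and data, we build a linear relaxation of size $(n/\eta)^{K(\log n/\varepsilon)^{O(1)}}$. Its error, measured on the augmented Lagrangian, is $\eta$ plus $\varepsilon$ times the squared distance to an arbitrary reference point. This distance involves the angles only through their differences along the lines. When an augmented Lagrangian grows quadratically away from the optimal set, with a bounded or polylogarithmic condition number, we deduce a quasi-polynomial algorithm that finds a global optimum to any precision on planar networks. The rank relaxation need not be exact. Without a restriction on the network, the same task is NP-hard under randomized reductions.

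## 1. Introduction

The OPF problem asks for the cheapest generation schedule that meets the demand and obeys the laws of an alternating current network. The network is a connected graph $G=(\mathcal N,\mathcal E)$ with $n$ buses and maximum degree $\Delta$. We write $\delta(i)$ for the neighbors of bus $i$, $\mathbf R+\mathrm j\mathbf I$ for the admittance matrix, and $\mathbf p_i+\mathrm j\mathbf q_i$ for the load at $i$. With voltages $v_ie^{\mathrm j\theta_i}$ and line angles $t_{ik}=-t_{ki}$, the problem is

$$
(OPF)\quad\left\{
\begin{aligned}
\min\ & h(x)=\sum_{i\in\mathcal N}\big(\mathbf C_ip_i^2+\mathbf c_ip_i\big)\\
\text{s.t. }& p_i-\mathbf p_i=\mathbf R_{ii}v_i^2+\sum_{k\in\delta(i)}v_iv_k(\mathbf R_{ik}\cos t_{ik}+\mathbf I_{ik}\sin t_{ik}) && i\in\mathcal N\\
& q_i-\mathbf q_i=-\mathbf I_{ii}v_i^2+\sum_{k\in\delta(i)}v_iv_k(\mathbf R_{ik}\sin t_{ik}-\mathbf I_{ik}\cos t_{ik}) && i\in\mathcal N\\
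& t_{ik}=\theta_i-\theta_k && (i,k)\in\mathcal E\\
& x=(\theta,y)\in\mathcal X .
\end{aligned}\right.
$$

Here $y_i=(v_i,p_i,q_i,(t_{ik})_{k\in\delta(i),k>i})$. The set $\mathcal X$ leaves $\theta\in\mathbb R^n$ free and confines each coordinate of $y$ to a closed interval, with $p_i=q_i=0$ at load buses. If the intervals of the $t_{ik}$ contain $[-2\pi,2\pi]$, the optimal value is that of the rectangular formulation without angle limits.

We assume that the instance is feasible and has rational data. We denote its optimal value by $v(OPF)$, its optimal set by $\mathcal X^*$, and the vector of residuals of its equalities by $g(x)$. The cost and the equalities attached to bus $i$ depend only on its *state*
$$\xi_i(x)=\big((\theta_k-\theta_i)_{k\in\delta(i)},\ (y_k)_{k\in\delta(i)\cup\{i\}}\big).$$
We measure squared distances by
$$D(x,x')=\sum_{i\in\mathcal N}|\xi_i(x)-\xi_i(x')|^2 .$$

Let $\kappa\ge2$ bound $\Delta$ and the absolute values of all data. For $|\phi|_\infty\le\kappa$, let
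$$L_\phi(x)=h(x)+\phi^Tg(x)+\kappa|g(x)|^2 .$$
We call the instance *$\kappa$-conditioned* if, for some such $\phi$,
$$L_\phi(x)\ge v(OPF)+D(x,\mathcal X^*)/\kappa\qquad\text{for all }x\in\mathcal X. \tag{1}$$
By the classical theory of augmented Lagrangians [16], (1) holds for some $\kappa$ if the optimum is unique up to a common shift of the angles and satisfies the second-order sufficient conditions.

Problem $(OPF)$ is strongly NP-hard [5]. The rank relaxation is often exact [13], and moment relaxations close many of the remaining gaps in practice [10, 14]. Lambert [12] attains the rank bound with a convex quadratic program whose only auxiliary variables $z_i$ model squares $x_i^2$. In that program each equality may be violated by $|\lambda|\sum_i(z_i-x_i^2)$, where $\lambda$ is an eigenvalue fixed by the data. A spatial branch-and-bound then drives this sum to zero. In the experiments of [12], no instance with a positive root gap and more than five buses is solved. This suggests reducing the *coefficient* of the sum of squares, and asking what such a reduction costs.

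The closest general guarantee is that of Bienstock and Muñoz [4]. Their linear programs meet a prescribed tolerance on each constraint. Their size is exponential in the treewidth, which can be of order $\sqrt n$ on planar networks. Baker's technique [2] avoids treewidth at the price of an error proportional to $n$. It also yields exact algorithms for stable instances of some combinatorial problems [1]. Second-order conditions that are uniform in $n$ have been used to study the sensitivity of local solutions of network problems [18].

A specific difficulty of the OPF problem is that a large region can rotate at almost no cost. On planar networks, growth in the Euclidean norm of the angles therefore cannot hold uniformly in $n$. For the distance $D$ it can, but relaxations built on balls of bounded radius may then fail (Example 2).

Our contribution is a linear relaxation whose error is $\varepsilon$ times a sum of squares, for any prescribed $\varepsilon$. Its size is governed by a spectral parameter $K$, which is $O(\Delta^2)$ on planar networks. We obtain three results.

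- For every instance and every reference point $\hat x$, we draw a point whose expected augmented Lagrangian is at most $v(OPF)+\varepsilon D(\hat x,\mathcal X^*)+\eta$, and we compute a valid lower bound with a similar error (Theorem 5). Condition (1) is not needed.
- For $\kappa$-conditioned instances with a unique optimum, we find that optimum to precision $\eta$ in time $\exp(K(\kappa\log n)^{O(1)})$, times a polynomial in the input length and $\log(1/\eta)$. A randomized variant does not need uniqueness (Theorem 6).
- On arbitrary networks, the second task is hard already for constant $\kappa$ (Theorem 7).

The relaxation uses disjunctive formulations [3] conditioned along a decomposition of logarithmic depth, as in [9]. The new feature is that the decomposition cuts through many lines, provided that the effective conductance across the cut is small. To glue solutions across such a cut, we use a quantitative discrete version of the pyramid construction for scalar gradients in the calculus of variations [7, 11].

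Section 2 decomposes the network, Section 3 builds the relaxation, and Section 4 rounds its solutions. Section 5 applies them to $(OPF)$. Section 6 gives examples and the hardness result, and Section 7 concludes. Randomized statements assume exact arithmetic on uniform random reals.

## 2. Splitting the network along potentials of small energy

For $f\in\mathbb R^{\mathcal N}$, let $\operatorname{en}(f)=\sum_{(i,k)\in\mathcal E}(f_i-f_k)^2$. For $S\subseteq\mathcal N$ with $|S|\ge2$, let
$$\lambda(S)=\min\Big\{\operatorname{en}(f):\ \sum_{i\in S}f_i=0,\ \sum_{i\in S}f_i^2=1\Big\}.$$
This is the algebraic connectivity of the Kron reduction of $G$ onto $S$, with unit conductances. The *electrical width* of $G$ is
$$K=\max_S|S|\,\lambda(S).$$

**Proposition 1.** *If $G$ has treewidth $\omega$, then $K=O(\Delta\omega)$. If $G$ is planar, then $K=O(\Delta^2)$. If $G$ has no complete minor on $r\ge3$ vertices, then $K=O(\Delta^2r^6\log r)$.*

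*Proof.* The indicator of one bus gives $\lambda(S)\le2\Delta$.

$\diamond$ For the first claim we may thus assume $|S|\ge6(\omega+1)$. Some set of at most $\omega+1$ buses separates the others into two parts, each containing at most $2|S|/3$ buses of $S$. The indicator of one part has energy at most $\Delta(\omega+1)$ and variance bounded below on $S$. This proves the claim.

$\diamond$ A graph with $n'$ vertices and degrees at most $\Delta+2$ has algebraic connectivity at most $C_0/n'$. One can take $C_0=8(\Delta+2)$ in the planar case [19], and $C_0=O(\Delta r^6\log r)$ in the minor-free case [6].

Make each bus of $S$ the root of a new complete binary tree with $N$ vertices. This preserves both classes. In such a tree, an edge at depth $j\ge1$ has at most $2^{-j}N$ vertices below it. The Cauchy–Schwarz inequality with weights $2^{-j}$ then shows that $\sum_u(f_u-f_{\rm root})^2$ is at most $N$ times the energy of $f$ in the tree.

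Let $f$ be a Fiedler vector of the enlarged graph with energy $1$, and let $\bar f$ be its mean on $S$. Then
$$\frac{N|S|}{C_0}\le\sum_u(f_u-\bar f)^2\le\frac{2N}{\lambda(S)}+2N+n^2 .$$
Letting $N\to\infty$ gives $|S|\lambda(S)\le2C_0(1+\lambda(S))\le2C_0(1+2\Delta)$. $\square$

The next lemma uses the classical dyadic truncation argument.

**Lemma 2.** *For $|S|\ge4$, one can compute in polynomial time a function $f_S:\mathcal N\to[0,1]$ with $\operatorname{en}(f_S)\le72K$ that equals $0$ on at least $|S|/4$ buses of $S$ and equals $1$ on at least $|S|/16$ of them.*

*Proof.* Start with $S'=S$, and repeat the following step while $|S'|>|S|/2$.

Compute an approximate minimizer for $\lambda(S')$ with Rayleigh quotient at most $\lambda=2K/|S'|$, and subtract its median on $S'$. Its positive part or its negative part is a function $u\ge0$ such that $\operatorname{en}(u)\le\lambda\sum_{S'}u_i^2$, and $u$ is positive on at least one and at most half of the buses of $S'$.

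For $j\in\mathbb Z$, put $n_j=|\{i\in S':u_i>2^j\}|$ and $u^j=\min(1,\max(0,2^{-j}u-1))$. We have $u=\sum_j2^ju^j$, and along a line the increments of all the $u^j$ have the same sign. Hence
$$\sum_j4^j\operatorname{en}(u^j)\le\operatorname{en}(u)\le3\lambda\sum_j4^jn_j .$$
Since $\sum_j4^jn_j=4\sum_j4^jn_{j+1}$, some $j$ with $n_{j+1}>0$ satisfies
$$\operatorname{en}(u^j)/(3\lambda)+n_j\le8n_{j+1}.$$
This $u^j$ is positive on $n_j\le|S'|/2$ buses of $S'$ and equals $1$ on at least $n_j/8$ of them. Its energy is at most $24\lambda n_j\le96Kn_j/|S|$. Record $u^j$ and remove these $n_j$ buses from $S'$.

At the end, $|S|/4<|S'|\le|S|/2$. Take for $f_S$ the maximum of the recorded functions. Its energy is at most the sum of theirs, which is at most $72K$. $\square$

Fix $\varepsilon\in(0,1/2]$ and set
$$d=\Delta+4,\quad \varepsilon_0=\frac{\varepsilon}{8d^2},\quad T=\lceil16\ln n\rceil,\quad m=\Big\lceil\frac{100\,T^2}{\varepsilon_0^2}\Big\rceil,\quad\alpha=\frac1{\sqrt m},\quad M=\lceil2^{16}dKm^{11}\rceil .$$

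Each sequence $(s_0,\dots,s_{T-1})\in\{0,\dots,m-1\}^T$ defines a binary tree whose nodes $\nu$ carry sets $S_\nu$ of buses. The root carries $\mathcal N$. A node with $|S_\nu|\le M$ is a leaf. At any other node $\nu$, of depth $j$, we put
$$\chi=\min(1,\max(0,mf_{S_\nu}-s_j)),$$
and its children $\nu_0,\nu_1$ carry
$$S_{\nu_0}=\{i\in S_\nu:\chi_i<1\},\qquad S_{\nu_1}=\{i\in S_\nu:\chi_i>0\}.$$

Each child has at most $15|S_\nu|/16$ buses, so the depth is at most $T$. We also have
$$\operatorname{en}(\chi)\le72Km^2, \tag{2}$$
and a given bus belongs to both children for at most one of the $m$ values of $s_j$. Inequality (2) is the only use of $K$. It can be checked, so an unknown $K$ can be replaced by a doubling search.

## 3. Building a linear relaxation of the laws of the states

Fix a reference point $\hat x$ and, for each bus, a finite set $\Gamma_i$ of states. A random point with $\xi_i(x)\in\Gamma_i$ for all $i$ has *marginals* $\pi_{i,c}=\Pr[\xi_i(x)=c]$. We now relax the set of all such marginals. For a function $F(x)=\sum_iF_i(\xi_i(x))$, we write
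$$\langle F,\pi\rangle=\sum_i\sum_{c\in\Gamma_i}\pi_{i,c}F_i(c),\qquad Z(\pi)=\langle D(\cdot,\hat x),\pi\rangle .$$
The quantity $Z(\pi)$ plays the role of the sum of the square variables of [12].

It is convenient to turn all variables into differences. Translate so that $\hat x=0$. Give each bus $k$ at most $d$ *potentials*: its angle $\theta_k$, and $\theta_k+y_{k,j}$ for each coordinate $y_{k,j}$ of $y_k$. Let $W=(W_p)$ be the vector of all potentials, and let $o(i)$ be the index of $\theta_i$. Define
$$\zeta_i(W)=(W_p-W_{o(i)})_p,$$
where $p\ne o(i)$ ranges over the potentials of $i$ and of its neighbors. The map $\xi_i\mapsto\zeta_i$ is a linear bijection, and both it and its inverse have norm at most $2\sqrt d$. We identify the elements of $\Gamma_i$ with their images, and we write $\|c\|$ for the Euclidean norm in the new coordinates.

Consider one of the trees of Section 2. A *message* at a node $\nu$ consists of a set $A\subseteq S_\nu$ of $\min(M,|S_\nu|)$ buses and of a state $c_i\in\Gamma_i$ for each $i\in A$. Its *amplitude* is
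$$b=\Big(\frac1M\sum_{i\in A}\|c_i\|^2\Big)^{1/2}.$$
A pair $(i,c)$ with $i\in S_\nu$ *agrees* with the message if either $i\in A$ and $c=c_i$, or $i\notin A$ and $\|c\|\le b$. A *history* at $\nu$ is a sequence of messages, one for each node from the root to $\nu$, in which every listed pair $(i,c_i)$ agrees with all earlier messages.

Each history $\sigma$ receives a scalar variable $\mu_\sigma$ and a vector variable $W^\sigma$. With $C=n\max_{i}\max_{c\in\Gamma_i}\lceil\|c\|\rceil$, the constraints are
$$
\begin{aligned}
&\mu_\sigma\ge0,\quad |W^\sigma|_\infty\le C\mu_\sigma &&\text{for every }\sigma,\\
&\textstyle\sum_{\sigma\text{ at the root}}(\mu_\sigma,W^\sigma)=(1,\bar W),\\
&\textstyle\sum_{\sigma'\text{ at }\nu',\ \sigma'\text{ extends }\sigma}(\mu_{\sigma'},W^{\sigma'})=(\mu_\sigma,W^\sigma)&&\text{for $\sigma$ at $\nu$ and each child }\nu'\text{ of }\nu,\\
&\zeta_i(W^\sigma)=\mu_\sigma c_i(\sigma)&&\text{for $\sigma$ at a leaf $\nu$ and }i\in S_\nu,\\
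&\textstyle\sum_{\sigma\text{ at }\nu,\ c_i(\sigma)=c}\mu_\sigma=\pi_{i,c}&&\text{for each leaf }\nu,\ i\in S_\nu,\ c\in\Gamma_i .
\end{aligned}\tag{3}
$$
Here $c_i(\sigma)$ is the state of $i$ in the last message of $\sigma$.

We impose (3) for each of the $m^T$ trees, with common variables $\pi$ and $\bar W$. Let $\bar x$ be the point with potentials $\bar W$, and let $\mathcal P$ be the projection of this system onto $(\pi,\bar x)$. With $\Gamma=\max_i|\Gamma_i|$, a node has at most $(n\Gamma)^{M(T+1)}$ histories. The size of the system is therefore
$$(n\Gamma)^{K(\Delta\log n/\varepsilon)^{O(1)}}. \tag{4}$$

The polytope $\mathcal P$ is a relaxation. Indeed, take a point with states in the sets $\Gamma_i$, normalized by $\theta_1=0$. At each node, let the message list the buses whose states have the largest norms. These messages form histories, and giving them weight $1$ satisfies (3). By convexity, the marginals of every random point with states in the $\Gamma_i$ occur in $\mathcal P$.

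## 4. Rounding a solution of the relaxation

Random angles with small differences along the lines can still be very large, and this prevents us from gluing two of them. We first show how to make them bounded while nearly preserving the law of each state. For random vectors $(u_i)_{i\in S}$, we write $\|u\|_S=(\sum_{i\in S}\mathbb E\|u_i\|^2)^{1/2}$.

**Lemma 3.** *Let $w$ be a bounded random vector of potentials with $\mathbb E\zeta_i(w)=0$ for $i\in S$. Let $(u_i)_{i\in S}$ be random states, defined jointly with $w$, with $\|u_i\|\le\beta$. Put $P=8m^4\beta$. There are random $w'$ and $(u'_i)_{i\in S}$ such that:*

*i) each $u_i'$ has the law of $u_i$;*

*ii) $0\le w'_p\le P$ for all $p$, and $\mathbb Ew'_p$ depends only on $m$ and $P$;*

*iii) $\|\zeta(w')-u'\|_S\le(1+\alpha)\|\zeta(w)-u\|_S+2\alpha\|u\|_S$.*

*Proof.* If $\beta=0$, take $w'=0$ and $u'=0$. Otherwise let $\mathbb L=\{k\in\mathbb Z^m:\sum_ak_a=0\}$, and define for $z\in\mathbb R^m$
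$$\Psi(z)=\min_{k\in\mathbb L}\max_a\,(z_a-Pk_a)=\min\Big\{t:\ \sum_a\Big\lceil\frac{z_a-t}{P}\Big\rceil\le0\Big\}.$$

Write $\operatorname{av}(z)$ for the average of the coordinates of $z$. The function $\Psi$ is piecewise linear, symmetric, $P\mathbb L$-periodic, and $1$-Lipschitz for the maximum norm. It satisfies
$$\Psi(z+t\mathbf 1)=\Psi(z)+t,\qquad0\le\Psi(z)-\operatorname{av}(z)\le P .$$
For almost every $z$, its gradient is a coordinate vector. We call the index of this vector $a(z)$.

Let $U$ be uniform on the torus $\{\sum_az_a=0\}/P\mathbb L$. Three facts hold for fixed $z,r\in\mathbb R^m$.

(a) The index $a(z+U)$ is uniform, and the law of $\Psi(z+U)-\operatorname{av}(z)$ does not depend on $z$. This follows from translation invariance and symmetry.

(b) We have $\mathbb E(\Psi(z+U+r)-\Psi(z+U))^2\le\frac1m\sum_ar_a^2$. Indeed, the difference is almost surely $\int_0^1r_{a(z+U+sr)}\,ds$, and we apply Jensen's inequality and (a).

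(c) If $|r|_\infty\le\beta$, then
$$\mathbb E\big(\Psi(z+U+r)-\Psi(z+U)-r_{a(z+U)}\big)^2\le\frac1{m^2}\sum_ar_a^2 .$$
To see this, suppose that all differences between coordinates of $z+U$ are at distance more than $2\beta$ from $P\mathbb Z$. Add $r$ to the argument of $\Psi$ and $r_{a(z+U)}$ to $t$. No ceiling changes at the minimizing $t$ or just below it, so the expression vanishes. Each difference of coordinates is uniform modulo $P$, so the opposite event has probability at most $2m^2\beta/P=1/(4m^2)$. On that event, the square is at most $4\sum_ar_a^2$.

Now draw $m$ independent copies $(w^a,u^a)$ of $(w,u)$, and an independent $U$. Put $\mathbf w_p=(w_p^1,\dots,w_p^m)$ and
$$w'_p=\Psi(\mathbf w_p+U)-\operatorname{av}(\mathbf w_p),\qquad u_i'=u_i^{a(\mathbf w_{o(i)}+U)} .$$
Claims i) and ii) follow from (a).

For iii), fix $i$ and $p$. Set $z=\mathbf w_{o(i)}+U$, $\mathbf u=(u^a_{i,p})_a$ and $r=\mathbf w_p-\mathbf w_{o(i)}-\mathbf u$. Then
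$$\zeta_i(w')_p-u'_{i,p}=\big[\Psi(z+\mathbf u+r)-\Psi(z+\mathbf u)\big]+\big[\Psi(z+\mathbf u)-\Psi(z)-\mathbf u_{a(z)}\big]-\operatorname{av}(\mathbf w_p-\mathbf w_{o(i)}).$$
We bound the three terms in the norm $\|\cdot\|_S$. By (b), the first is at most $\|\zeta(w)-u\|_S$. By (c), the second is at most $\alpha\|u\|_S$. The third is an average of $m$ independent centered variables, so its norm is $\alpha\|\zeta(w)\|_S\le\alpha\|\zeta(w)-u\|_S+\alpha\|u\|_S$. $\square$

In iii), the previous error is multiplied only by $1+\alpha$. This lets us apply the lemma at every level of a tree.

**Theorem 4.** *For every $(\pi,\bar x)\in\mathcal P$, there are a random point $\tilde x$ and random states $c_i\in\Gamma_i$, defined jointly, such that:*

*i) $c_i$ has law $\pi_i$, and $\tilde y_i$ is the $y_i$-component of $c_i$;*

*ii) $\mathbb E\,\xi_i(\tilde x)=\mathbb E\,c_i=\xi_i(\bar x)$;*

*iii) $\sum_i\mathbb E|\xi_i(\tilde x)-c_i|^2\le\varepsilon^2Z(\pi)$.*

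*Given a solution of (3), they can be drawn in a number of operations of the form (4).*

*Proof.* Put $e_i=\sum_c\pi_{i,c}\|c\|^2$ and $e(S)=\sum_{i\in S}e_i$.

$\diamond$ *Choice of the tree.* Let $Z_j$ be the sum of $e(S_\nu)$ over the nodes of depth $j$. Let $O_j$ be the sum of $e(S_{\nu_0}\cap S_{\nu_1})$ over the internal nodes of depth $j$. The sets at depth $j$ depend only on $s_0,\dots,s_{j-1}$. We can therefore choose the $s_j$ successively so that
$$O_j\le\alpha^2Z_j,\qquad Z_{j+1}\le Z_j+O_j\le(1+\alpha^2)Z_j . \tag{5}$$

$\diamond$ *Construction.* For $\mu_\sigma>0$, write $\bar W^\sigma=W^\sigma/\mu_\sigma$. Going from the leaves to the root, we construct at each node $\nu$ a random history $\sigma_\nu$ with law $\mu$, random potentials $W_\nu$, and random states $c_{\nu,i}$ for $i\in S_\nu$. They satisfy:

1. $c_{\nu,i}$ has law $\pi_i$, and $(i,c_{\nu,i})$ agrees with all messages of $\sigma_\nu$;
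2. given $\sigma_\nu=\sigma$, both $c_{\nu,i}$ and $\zeta_i(W_\nu)$ have mean $\zeta_i(\bar W^\sigma)$.

Let $r_\nu=\|\zeta(W_\nu)-c_\nu\|_{S_\nu}$. At a leaf, take $W_\nu=\bar W^{\sigma_\nu}$ and $c_{\nu,i}=c_i(\sigma_\nu)$. By (3), both properties hold and $r_\nu=0$.

At an internal node, draw $\sigma_\nu=\sigma$, and let $b$ be the amplitude of its last message. For $l=0,1$, take the variables of the child $\nu_l$, conditioned on the event that its history extends $\sigma$. By (3), this event has probability $\mu_\sigma$, and the variables
$$w_l=W_{\nu_l}-\bar W^\sigma,\qquad u_{l,i}=c_{\nu_l,i}-\zeta_i(\bar W^\sigma)$$
satisfy $\mathbb E\zeta_i(w_l)=\mathbb Eu_{l,i}=0$ for $i\in S_{\nu_l}$.

If $i$ is listed in the last message of $\sigma$, then $c_{\nu_l,i}$ is constant and $u_{l,i}=0$. Otherwise $c_{\nu_l,i}$ and its mean both have norm at most $b$. Lemma 3 thus applies with $\beta=2b$, and gives $(w_l',u_l')$. For a potential $p$ of bus $k$, define
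$$W_{\nu,p}=\bar W^\sigma_p+(1-\chi_k)w'_{0,p}+\chi_kw'_{1,p}.$$
Define $c_{\nu,i}=\zeta_i(\bar W^\sigma)+u'_{l,i}$, with $l=0$ if $\chi_i<1$ and $l=1$ otherwise.

By Lemma 3 i), the conditional law of $c_{\nu,i}$ is that of $c_{\nu_l,i}$. By Lemma 3 ii), the conditional mean of $W_\nu-\bar W^\sigma$ is a constant vector. Both properties therefore hold at $\nu$.

$\diamond$ *Error at one node.* The vector $\zeta_i(W_\nu)-c_{\nu,i}$ is the sum of three terms:

- the convex combination $(1-\chi_i)(\zeta_i(w_0')-u'_{0,i})+\chi_i(\zeta_i(w_1')-u'_{1,i})$, in which a term with coefficient zero is omitted;
- the term $\chi_i(u'_{1,i}-u'_{0,i})$, present only when $0<\chi_i<1$;
- the vector with coordinates $(\chi_k-\chi_i)(w'_{1,p}-w'_{0,p})$, where $k$ is the bus of $p$.

We bound them in the norm $\|\cdot\|_{S_\nu}$, now averaging also over $\sigma$. A variance is at most a second moment, so $\mathbb E\|u_{l,i}\|^2\le e_i$. By convexity, Lemma 3 iii) and Minkowski's inequality, the first term is at most
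$$(1+\alpha)\big(r_{\nu_0}^2+r_{\nu_1}^2\big)^{1/2}+2\alpha\big(e(S_{\nu_0})+e(S_{\nu_1})\big)^{1/2}.$$
The second term is at most $2\,e(S_{\nu_0}\cap S_{\nu_1})^{1/2}$.

For the third term, property 1 gives $\mathbb Eb^2\le e(S_\nu)/M$. By (2), the square of its norm is at most
$$2d\operatorname{en}(\chi)\,\mathbb E(16m^4b)^2\le2^{16}dKm^{10}\,\frac{e(S_\nu)}M\le\alpha^2e(S_\nu).$$

$\diamond$ *Total error.* Let $R_j^2$ be the sum of $r_\nu^2$ over the nodes of depth $j$. The three bounds give
$$R_j\le(1+\alpha)R_{j+1}+2\alpha\sqrt{Z_{j+1}}+2\sqrt{O_j}+\alpha\sqrt{Z_j}.$$
We have $R_T=0$ and $\alpha T\le\varepsilon_0/10$. Together with (5), this yields
$$R_0\le5\alpha T(1+\alpha)^T(1+\alpha^2)^{T/2}\sqrt{Z_0}\le\varepsilon_0\sqrt{Z_0}.$$

Take the variables of the root and return to the original coordinates. The error becomes at most $4d\varepsilon_0\sqrt{Z(\pi)}$. Finally, replace each $y_i$ by the $y_i$-component of $c_i$. This does not change the means. Since $y_i$ occurs in at most $\Delta+1$ states, it multiplies the error by at most $1+\sqrt{\Delta+1}\le2d$. Claims i)–iii) follow.

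A draw at a node uses $m$ conditional draws at each child. One sample thus requires $O((2m)^T)$ calls. $\square$

## 5. Computing a tight bound and a global optimum

We apply Theorem 4 to a grid. Let $\hat x\in\mathcal X$ and $0<\gamma\le\rho$. The *window* is the set of points $x\in\mathcal X$ with $|\xi_i(x)-\xi_i(\hat x)|_\infty\le\rho$ for all $i$.

The grid for $\theta_k$ is $\hat\theta_k+\gamma\mathbb Z$. The grid for a coordinate of $y$ divides its range in the window into $\lceil2\rho/\gamma\rceil$ equal parts. The set $\Gamma_i$ consists of the states of grid points whose angle differences are within $\rho+2\gamma$ of those of $\hat x$.

Choose $\Lambda=\kappa^{O(1)}$ that bounds the dimension of each state and the number of equalities attached to each bus. We also require it to bound, on $\xi_i(\mathcal X)$, the Lipschitz constants of the gradients of the bus terms of $h$, $g_r$, $g_r^2$, $D(\cdot,a)$ and $L_\phi-sD(\cdot,a)$. Here $s\in[0,1]$, $a\in\mathcal X$ and $|\phi|_\infty\le\kappa$. Then $|\Gamma_i|\le(7\rho/\gamma)^\Lambda$.

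Build $\mathcal P$ with accuracy $\varepsilon/(2\Lambda)$ in place of $\varepsilon$. Put $\tau=3\Lambda^2\gamma^2$ and $\vartheta=6\kappa\Lambda n\tau$. Our relaxation has the feasible set
$$(\overline{OPF})\qquad(\pi,\bar x)\in\mathcal P,\qquad|\langle g_r,\pi\rangle|\le\tau,\qquad\langle g_r^2,\pi\rangle\le\tau\quad\text{for every residual }g_r .$$
The coefficients $g_r(c)$ and $g_r^2(c)$ are replaced by rationals within $\gamma^2$. This relaxation has two properties.

First, suppose that the window contains an optimal point $x^*$. Round each coordinate of $x^*$ at random to an adjacent grid value, preserving its mean. The expectation of each bus term listed above changes by at most $2\Lambda^2\gamma^2$. The resulting marginals $\pi^\circ$ are therefore feasible, and
$$\langle h,\pi^\circ\rangle\le v(OPF)+n\tau,\qquad Z(\pi^\circ)\le D(x^*,\hat x)+n\tau . \tag{6}$$

Second, let $\pi$ be feasible and let $\tilde x$ be given by Theorem 4. By claim i) of that theorem, $\tilde x\in\mathcal X$. Put $F=L_\phi-sD(\cdot,a)$ and $r_i=\xi_i(\tilde x)-c_i$. Since $\mathbb Er_i=0$,
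$$\mathbb E\big[F_i(\xi_i(\tilde x))-F_i(c_i)\big]\le\mathbb E\big[(\nabla F_i(c_i)-\nabla F_i(\mathbb Ec_i))^Tr_i\big]+\tfrac\Lambda2\mathbb E|r_i|^2 .$$
We have $\sum_i\mathbb E|c_i-\mathbb Ec_i|^2\le Z(\pi)$. By the Cauchy–Schwarz inequality and Theorem 4 iii), the right-hand sides sum to at most $\varepsilon Z(\pi)$. The constraints on the residuals then give
$$\mathbb E\big[L_\phi(\tilde x)-sD(\tilde x,a)\big]\le\langle h,\pi\rangle-s\langle D(\cdot,a),\pi\rangle+\varepsilon Z(\pi)+4\kappa\Lambda n\tau . \tag{7}$$

**Theorem 5.** *Consider a feasible instance whose degrees and data are bounded by $\kappa$. Let $\hat x\in\mathcal X$ be rational, with angle differences along the lines bounded by $\kappa$, and let $\varepsilon,\eta\in(0,1/2]$. In time $(n/\eta)^{K(\kappa\log n/\varepsilon)^{O(1)}}$, times a polynomial in the input length, one can:*

*i) compute by linear programming a number $\underline v$ such that, for all $|\phi|_\infty\le\kappa$,*
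$$\inf_{x\in\mathcal X}\big\{L_\phi(x)-\varepsilon D(x,\hat x)\big\}-\eta\le\underline v\le v(OPF);$$

*ii) draw a point $\tilde x\in\mathcal X$ such that, for all $|\phi|_\infty\le\kappa$,*
$$\mathbb E\,L_\phi(\tilde x)\le v(OPF)+\varepsilon D(\hat x,\mathcal X^*)+\eta .$$

*Proof.* Take $\rho=2\kappa$, so that the window contains all feasible points. Choose $\gamma$ so that $\vartheta\le\eta$. The running time follows from (4).

For i), let $\underline v$ be the minimum of $\langle h,\pi\rangle-n\tau$ over $(\overline{OPF})$. The upper bound is (6). The lower bound is (7) with $s=\varepsilon$ and $a=\hat x$.

For ii), minimize $\langle h,\pi\rangle+\varepsilon Z(\pi)$ instead. Apply (7) with $s=0$, and then (6) with an optimal point nearest to $\hat x$. $\square$

Under (1), the point $\tilde x$ is much closer to $\mathcal X^*$ than $\hat x$ is. We can therefore move the reference point and shrink the window. This gives Algorithm 1, which needs $\kappa$ but not the multipliers $\phi$.

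> **Algorithm 1.** Global solution of a $\kappa$-conditioned instance to precision $\eta$
>
> **step 1:** Choose $\hat x\in\mathcal X$ with zero angles. Set $\rho=2\kappa\Lambda n$ and $\varepsilon=1/(400\kappa)$.
>
> **step 2:** Minimize $\langle h,\pi\rangle+\varepsilon Z(\pi)$ over $(\overline{OPF})$.
>
> **step 3:** Replace $\hat x$ by $\bar x$ (deterministic version) or by a draw of $\tilde x$ (randomized version).
>
> **step 4:** Halve $\rho$. If $\rho\le\eta$, return $\hat x$. Otherwise go to step 2.

**Theorem 6.** *Let the instance be $\kappa$-conditioned, and let $J=O(\log(n\kappa/\eta))$ be the number of rounds of Algorithm 1.*

*i) If the optimum is unique up to a common shift of the angles, the deterministic version returns $x\in\mathcal X$ with $D(x,\mathcal X^*)\le\eta^2$. It runs in time $\exp(K(\kappa\log n)^{O(1)})$, times a polynomial in the input length and $\log(1/\eta)$.*

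*ii) In general, the randomized version returns such a point with probability at least $11/12$. It runs in time $\exp(K(\kappa\log(nJ))^{O(1)})$, times a polynomial in the input length.*

*Proof.* Let $\rho_j$ be the radius and $d_j=D(\hat x,\mathcal X^*)$ the squared distance after $j$ rounds. Then $d_0\le\rho_0^2$. If $d_j\le\rho_j^2$, a nearest optimal point $x^*$ lies in the window.

In case ii), inequalities (1), (6) and (7) with $s=0$ then give
$$\mathbb E\,D(\tilde x,\mathcal X^*)\le\kappa\varepsilon d_j+\kappa\vartheta .$$
In case i), use (7) with $s=1/\kappa$ and $a=x^*$. Its left-hand side is at least $v(OPF)$ by (1). With Jensen's inequality, we obtain
$$D(\bar x,x^*)\le\langle D(\cdot,x^*),\pi\rangle\le\kappa\varepsilon d_j+\kappa\vartheta .$$

Put $J'=1$ in case i) and $J'=J$ in case ii). Choose $\gamma$ so that $\kappa\vartheta\le\rho_j^2/(400J')$. Round the new reference point to a rational point of $\mathcal X$ with short encoding, at squared distance at most $\rho_j^2/(400J')$. Whenever $d_j\le\rho_j^2$, we get
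$$\mathbb E[d_{j+1}\mid\text{past}]\le\frac{d_j}{100}+\frac{\rho_j^2}{100J'} .$$

In case i), this gives $d_j\le\rho_j^2$ for all $j$ by induction.

In case ii), let $a_j$ be the expectation of $d_j/\rho_j^2$ restricted to the event that $d_l\le\rho_l^2$ for all $l<j$. Then $a_0\le1$ and $a_{j+1}\le(a_j+1/J)/25$. Hence $\sum_{j=1}^Ja_j\le1/12$. By Markov's inequality, this sum bounds the probability that some $d_j$ exceeds $\rho_j^2$.

In every round we can take $\rho/\gamma\le\kappa^{O(1)}\sqrt{nJ'}$. The running times follow from (4). $\square$

By Proposition 1, these running times are quasi-polynomial on planar networks, and on networks that exclude a fixed minor, whenever $\kappa\le(\log n)^{O(1)}$.

## 6. Some examples and a hardness result

In this section, lines are purely resistive, there are no shunts, and costs are linear. Generator buses have voltage magnitude $1$, no load, and constant output limits wide enough never to bind. Unless stated otherwise, conductances equal $1$ and $t_{ik}\in[-1,1]$.

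We always choose the multiplier of the active balance of a generator so that $p_i$ cancels from $h+\phi^Tg$. A line of unit conductance between generators $i$ and $k$ then contributes $(\mathbf c_i+\mathbf c_k)(1-\cos t_{ik})$ to $L_\phi$.

**Example 1: bounded $\kappa$ does not make the rank relaxation exact.** Take a square grid of generators with unit prices. Attach to each a load bus with active demand $2/9$, no reactive demand, and $v\in[1/4,1/2]$.

The equations of a load are $v\cos t-v^2=2/9$ and $v\sin t=0$. Their only solution within the limits is $(v,t)=(1/3,0)$, and their Jacobian is invertible there. Choose their multipliers to cancel the gradient of the supply cost $1-v\cos t$. A constant penalty then gives quadratic growth in $(v,t)$. Each line of the grid contributes $2(1-\cos t)$. The remaining coordinates are controlled by the residuals, so (1) holds with $\kappa$ independent of $n$.

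The optimal cost is $2/3$ per load. The rank relaxation admits the values $v^2=1/4$ and $v\cos t=17/36$, at cost $19/36$ per load. Its relative gap is thus at least $5/24$. The treewidth is of order $\sqrt n$, while $K=O(1)$.

**Example 2: consistency on balls is not enough.** Glue two complete binary trees of depth $\ell$ along their leaves, and join the two roots by a line of conductance $1/10$ and angle $t_0$. This network is planar. All buses are generators, with price $-1$ at the roots and $2$ elsewhere.

The effective resistance between the roots through the trees is less than $2$. Hence $t_0^2\le3\sum_{e\ne0}t_e^2+O(|g|^2)$. Since $0.45\,t^2\le1-\cos t\le t^2/2$ on $[-1,1]$, the flat profile is optimal with cost $0$, and (1) holds with $\kappa$ independent of $\ell$.

Now let $t_0=\pm1$ with equal probabilities, and let all other line angles be zero. For large $\ell$, these marginals are realized exactly on every ball of radius $\ell/4$, because no such ball sees a cycle through the added line. Their mean line angles are those of the flat profile. Their cost is $-(1-\cos1)/5<0$.

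We finally show that some restriction on the network is necessary. We use the following statement, formulated as Hypothesis 1 in [8] and established by Paradise [15]. There are constants $Q,B,s>0$ such that every NP language has a randomized polynomial reduction to $Q$-CNF formulas in which each variable occurs at most $B$ times. No-instances give unsatisfiable formulas. Yes-instances give, with inverse polynomial probability, a *stable* formula. A stable formula has a unique satisfying assignment, and an assignment at relative Hamming distance $\beta$ from it violates at least a fraction $s\beta$ of the clauses.

**Theorem 7.** *There is a constant $\kappa_0$ for which the following task is NP-hard under randomized reductions: given a $\kappa_0$-conditioned instance on an arbitrary network, with an optimum that is unique up to a common shift of the angles, find $x$ with $D(x,\mathcal X^*)\le n^{-4}$.*

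*Proof.* $\diamond$ In the manner of [17], we first encode a stable formula by *links* of the form $\theta_a-\theta_b\in A$. Let $0$ be a ground node with $\theta_0=0$. Each variable has a node $\xi$ with $\theta_\xi-\theta_0\in\{0,2^Q\}$, where $2^Q$ means true.

For the $j$-th literal of a clause, with $0\le j<Q$, add a node $u_j$ with $\theta_{u_j}-\theta_0\in\{0,2^j\}$. Require $\theta_{u_j}-\theta_\xi\in\{0,2^j-2^Q\}$ if the literal is positive, and $\theta_{u_j}-\theta_\xi\in\{2^j,-2^Q\}$ if it is negative. Then $\theta_{u_j}=2^j$ exactly when the literal is true.

Add a node $w$ for the clause. Join each $u_j$ to $w$ by a path with steps in the sets $\{0,2^l\}$, for $0\le l<Q$ and $l\ne j$. This forces $\theta_w=\sum_j\theta_{u_j}$. Join the ground to $w$ by a path with steps in $\{1,2\},\{0,2\},\dots,\{0,2^{Q-1}\}$, which forces $\theta_w\ge1$. Given the variables, this gadget has one solution if the clause is satisfied and none otherwise. The whole system therefore has a unique solution $\theta^*$.

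$\diamond$ Let $\Phi(\theta)=\sum\operatorname{dist}(\theta_a-\theta_b,A)^2$. We claim that
$$|\theta-\theta^*|^2=O(\Phi(\theta)). \tag{8}$$
Let $\Phi_C$ be the part of $\Phi$ that comes from the gadget of clause $C$ and from the ground links of its variables. Then $\sum_C\Phi_C\le B\Phi$. Round the variable nodes to an assignment. If $\Phi_C$ is below a small constant, the gadget is within $O(\sqrt{\Phi_C})$ of an exact solution that extends this assignment, so $C$ is satisfied.

Thus $O(\Phi)$ clauses are violated. By stability, $O(\Phi)$ variables are wrong. On a gadget with small $\Phi_C$ and no wrong variable, the squared distance to $\theta^*$ is $O(\Phi_C)$. There are $O(\Phi)$ other gadgets, and on each of them it is $O(1+\Phi_C)$. This proves (8).

To bound the degrees, give each ground link its own copy of the ground node. Connect the copies by a bounded-degree expander of links with $A=\{0\}$. Normalize the mean angle of the copies to zero. The sum of their squared angles is then $O(\Phi)$, so (8) still holds.

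$\diamond$ Scale all angles by $2^{-Q}$. Replace a link with $A=\{\mu-\sigma,\mu+\sigma\}$ by two lines in series, with angle intervals $[\mu,\mu]$ and $[-\sigma,\sigma]$. Make every bus a generator of price $-1$. A line of the second kind contributes $-2(1-\cos t)$ to $L_\phi$. This exceeds its minimum by at least a constant times $\operatorname{dist}(t,\{\pm\sigma\})^2$, and $\theta^*$ attains all these minima at once. Therefore
$$\Phi(\theta)+|g(x)|^2=O\big(L_\phi(x)-v(OPF)\big).$$

Up to the residuals, every other coordinate is a Lipschitz function of boundedly many of the original angles. Hence (8) gives (1) with a constant $\kappa_0$. For large $n$, a point with $D(x,\mathcal X^*)\le n^{-4}$ reveals the satisfying assignment, which can then be checked. $\square$

A minor-closed class of graphs either excludes a fixed minor or contains all graphs. Assume that NP has no randomized quasi-polynomial algorithms. Theorems 6 and 7 then show that, for fixed $\kappa\ge\kappa_0$, the $\kappa$-conditioned instances on such a class are solvable in randomized quasi-polynomial time exactly when the class excludes a minor.

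## 7. Conclusion

The convexification error in the relaxation of [12] is a sum of squares multiplied by an eigenvalue. We have built a linear relaxation whose error is a sum of squares, centered at a reference point, multiplied by any prescribed $\varepsilon$. For bounded degrees and data and fixed $\varepsilon$, its size is quasi-polynomial on every network of bounded electrical width, and in particular on every planar network. Under the growth condition (1), repeated solutions of this relaxation converge linearly to the set of global optima, even when the rank relaxation has a large gap.

These results are theoretical. The exponents are far too large for computation, and we do not claim that $\kappa$ is small on benchmark instances. We leave open whether the quasi-polynomial size can be made polynomial, and whether a few levels of the decomposition already strengthen the rank relaxation in practice.

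## References

[1] H. Angelidakis, P. Awasthi, A. Blum, V. Chatziafratis, and C. Dan. Bilu–Linial stability, certified algorithms and the independent set problem. *ESA*, 2019. arXiv:1810.08414.

[2] B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM*, 41, 1994.

[3] E. Balas. Disjunctive programming: properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 89, 1998.

[4] D. Bienstock and G. Muñoz. LP formulations for polynomial optimization problems. *SIAM Journal on Optimization*, 28, 2018. arXiv:1501.00288.

[5] D. Bienstock and A. Verma. Strong NP-hardness of AC power flows feasibility. *Operations Research Letters*, 47, 2019.

[6] P. Biswal, J. R. Lee, and S. Rao. Eigenvalue bounds, spectral partitioning, and metrical deformations via flows. *Journal of the ACM*, 57, 2010.

[7] A. Cellina. On minima of a functional of the gradient: sufficient conditions. *Nonlinear Analysis*, 20, 1993.

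[8] Z. Friggstad, K. Khodamoradi, and M. R. Salavatipour. Exact algorithms and lower bounds for stable instances of Euclidean $k$-means. *SODA*, 2019. arXiv:1807.05443.

[9] A. Gupta, K. Talwar, and D. Witmer. Sparsest cut on bounded treewidth graphs: algorithms and hardness results. *STOC*, 2013.

[10] C. Josz, J. Maeght, P. Panciatici, and J. C. Gilbert. Application of the moment-SOS approach to global optimization of the OPF problem. *IEEE Transactions on Power Systems*, 30, 2015.

[11] D. Kinderlehrer and P. Pedregal. Characterizations of Young measures generated by gradients. *Archive for Rational Mechanics and Analysis*, 115, 1991.

[12] A. Lambert. A tight compact quadratically constrained convex relaxation of the Optimal Power Flow problem. arXiv:2105.00453, 2021.

[13] J. Lavaei and S. H. Low. Zero duality gap in optimal power fl ow problem. *IEEE Transactions on Power Systems*, 27, 2012.

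[14] D. K. Molzahn and I. A. Hiskens. Sparsity-exploiting moment-based relaxations of the optimal power flow problem. *IEEE Transactions on Power Systems*, 30, 2015.

[15] O. Paradise. Smooth and strong PCPs. *ITCS*, 2020. ECCC TR19-023.

[16] R. T. Rockafellar. Augmented Lagrange multiplier functions and duality in nonconvex programming. *SIAM Journal on Control*, 12, 1974.

[17] J. B. Saxe. Embeddability of weighted graphs in $k$-space is strongly NP-hard. *17th Allerton Conference*, 1979.

[18] S. Shin, M. Anitescu, and V. M. Zavala. Exponential decay of sensitivity in graph-structured nonlinear programs. *SIAM Journal on Optimization*, 32, 2022. arXiv:2101.03067.

[19] D. A. Spielman and S.-H. Teng. Spectral partitioning works: planar graphs and finite element meshes. *Linear Algebra and its Applications*, 421, 2007.
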